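# A Direct Proof of the Local Linear Convergence of a Quasi-Newton Method for Constrained Generalized Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Andreani, Carvalho, Secchin and Silva on a quasi-Newton method for constrained generalized equations. The theorem concerns a continuously differentiable function and a multifunction with closed graph. Under metric regularity, a good initial operator and bounded deterioration of the updates, it provides a linearly convergent run from every feasible point near a solution. Our proof consists of one sequence of successive approximations and one nonincreasing quantity. It invokes no fixed point theorem and no stability theorem for metric regularity. The argument also treats inexact subproblems under an explicit smallness condition on the errors. Examples show that this condition is sharp and explain the role of the other hypotheses.

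## 1 Introduction

The subject of this paper is the *constrained generalized equation*, in which one looks for $x\in\mathbb X$ with

$$x\in C,\qquad 0\in f(x)+F(x). \tag{1}$$

Here $\mathbb X$ and $\mathbb Y$ are Banach spaces, and $C$ is a nonempty closed convex set contained in an open set $\Omega\subseteq\mathbb X$. The function $f:\Omega\to\mathbb Y$ is continuously differentiable, and $F:\Omega\rightrightarrows\mathbb Y$ has closed graph.

Newton-type methods for generalized equations go back to Robinson [14] and Josephy [11]. For the unconstrained problem, Aragón Artacho et al. [2] proved the existence of linearly convergent quasi-Newton sequences under metric regularity. De Oliveira et al. [6] handled the constraint in Newton's method by feasible inexact projections. Andreani et al. [1] combined these ideas. Their method solves

$$0\in f(x_k)+B_k(y_k-x_k)+F(y_k) \tag{2}$$

and then projects $y_k$ inexactly onto $C$. Their main result, [1, Theorem 3.2], gives a linearly convergent run near a solution $x_*$ at which $f+F$ is metrically regular with modulus $\lambda$. It assumes $\|B_0-f'(x_*)\|<1/(2\lambda)$, bounded deterioration of the updates, and projection tolerances with supremum below $1/2$.

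The proof in [1] has three layers. It uses the metric regularity of the linearization $f(x_*)+f'(x_*)(\cdot-x_*)+F$, which comes from a theorem of Lyusternik–Graves type. It then verifies the hypotheses of the set-valued contraction principle [7] for an auxiliary multifunction, first for $k=0$ and again for general $k$. Finally, it bounds $B_k$ by summing over all earlier iterations. The analysis in [2] rests on a perturbation theorem for metric regularity. The later work of da Silva Junior et al. [5] applies that theorem twice, to reach first the linearization and then the subproblem.

We replace these layers with two observations.

- With $g(u):=f(u)-f(x_k)-B_k(u-x_k)$, inclusion (2) reads $g(y_k)\in(f+F)(y_k)$. Since $g(x_k)=0\in(f+F)(x_*)$, the pair $u_0=x_k$, $u_1=x_*$ is already a first step of the iteration $g(u_n)\in(f+F)(u_{n+1})$. Metric regularity continues this iteration with steps shrinking at a geometric rate $q<1/2$. The remaining steps are therefore shorter in total than the first, so the limit is closer to $x_*$ than $x_k$ is.
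- For a suitable constant $M$, the quantity $\|B_k-f'(x_*)\|+M\|x_k-x_*\|$ never increases.

The ingredients are classical. The successive approximations are those of Lyusternik [13] and Graves [9], which also underlie the results in [3, 7]. Izmailov and Kurennoy [10] treat Newton-type subproblems as perturbations of the original inclusion, under strong metric regularity. The second observation is a one-step form of the bounded deterioration argument of Broyden, Dennis and Moré [4]. Our contribution is to run the approximations only once, on $f+F$ itself and from the pair $(x_k,x_*)$, which removes the intermediate theorems.

Section 2 contains the definitions. Section 3 proves the main theorem and then extends it to some functions that are not continuously differentiable. Section 4 treats inexact subproblems. There we prove a corrected version of [1, Theorem 4.2], whose stated hypotheses are insufficient. Section 5 gives the examples, and Section 6 concludes.

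## 2 Preliminaries

We write $\mathbb B_r[x]$ for the closed ball of center $x$ and radius $r$, and $d(x,D)$ for the distance from $x$ to $D$, with $d(x,\emptyset)=+\infty$. The operators $B,B_k:\mathbb X\to\mathbb Y$ are linear and bounded.

**Definition 2.1.** A multifunction $H:\Omega\rightrightarrows\mathbb Y$ with $0\in H(x_*)$ is *metrically regular at $x_*$ for $0$ with modulus $\lambda>0$* if, for some $a,b>0$, we have $\mathbb B_a[x_*]\subset\Omega$ and

$$d(u,H^{-1}(v))\le\lambda\, d(v,H(u))\qquad\text{for all } u\in\mathbb B_a[x_*],\ v\in\mathbb B_b[0]. \tag{3}$$

The next definition, taken from [1, 6], involves an inner product on $\mathbb X$. Thus, as is implicit in [1], $\mathbb X$ is a Hilbert space whenever a projection is used. If $C=\mathbb X$, no projection occurs and our convergence theorems hold in any Banach space.

**Definition 2.2.** For $x\in C$, $y\in\mathbb X$ and $\theta\ge0$, the set of *feasible inexact projections* of $y$ is

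$$P_C(y,x,\theta):=\{z\in C\mid \langle y-z,u-z\rangle\le\theta\|y-x\|^2\ \text{ for all }u\in C\}.$$

This set grows with $\theta$ and always contains the orthogonal projection of $y$ onto $C$. If $z\in P_C(y,x,\theta)$ and $x_*\in C$, then

$$
\begin{aligned}
\|z-x_*\|^2&=\|y-x_*\|^2-\|y-z\|^2+2\langle y-z,x_*-z\rangle\\
&\le\|y-x_*\|^2+2\theta\|y-x\|^2 .
\end{aligned}\tag{4}
$$

## 3 The quasi-Newton method and its local convergence

We first recall the method of [1].

---

**Algorithm 1 (QN-InexP).**

**Step 0.** The data are $x_0\in C$, $B_0$ and tolerances $\theta_k\ge0$. Start with $k=0$.

**Step 1.** Stop if $x_k$ solves (1). If it does not, select a solution $y_k$ of (2).

**Step 2.** Put $x_{k+1}=y_k$ when $y_k\in C$, and select $x_{k+1}\in P_C(y_k,x_k,\theta_k)$ when $y_k\notin C$.

**Step 3.** Form $B_{k+1}$, increase $k$ by one and return to Step 1.

---

**Remark 3.1.** As in the proof in [1], we construct an infinite sequence without applying the stopping test. The test can only cut this sequence short at an exact solution of (1), which may differ from $x_*$ if $x_*$ is not isolated.

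The first assertion below is [1, Theorem 3.2]. The second specifies a range in which the projections are unrestricted.

**Theorem 3.2.** *Let $f$, $F$ and $C$ be as in (1), and let $x_*$ solve (1). Assume that:*

*(i) $f+F$ is metrically regular at $x_*$ for $0$ with modulus $\lambda>0$;*

*(ii) for some $\epsilon>0$ and some neighborhood $\mathcal X$ of $x_*$,*

$$\|f(u)-f(v)-f'(x_*)(u-v)\|\le\epsilon\|u-v\|\qquad (u,v\in\mathcal X); \tag{5}$$

*(iii) $\delta:=\|B_0-f'(x_*)\|<1/(2\lambda)$;*

*(iv) $\hat\theta:=\sup_k\theta_k<1/2$;*

*(v) for some $c>0$, whenever $x_k,y_k\in\mathcal X$, the update in Step 3 satisfies*

$$\|B_{k+1}-f'(x_*)\|\le\|B_k-f'(x_*)\|+c\,(\|x_k-x_*\|+\|y_k-x_*\|).$$

*Then there are a neighborhood $\mathcal U$ of $x_*$ and $\sigma\in(0,1)$ such that, from every $x_0\in C\cap\mathcal U$, QN-InexP can generate a sequence $\{x_k\}\subset C\cap\mathcal U$ with*

$$\|x_{k+1}-x_*\|\le\sigma\|x_k-x_*\|\qquad\text{for all }k\ge0. \tag{6}$$

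*If moreover $\lambda\delta+\hat\theta<1/2$, the points $y_k$ can be selected so that (6) holds whichever projections are taken in Step 2.*

*Proof.* Write $H:=f+F$ and $A:=f'(x_*)$, and let $a,b$ be as in (3). Put $\theta:=\hat\theta$ if $\lambda\delta+\hat\theta<1/2$, and $\theta:=0$ otherwise. Fix $L$ and $q$ with $\lambda\delta<\lambda L<q<1/2-\theta$, and set

$$t:=\frac q{1-q},\qquad \sigma:=\sqrt{t^2+2\theta(1+t)^2},\qquad M:=\frac{2c}{1-\sigma}. \tag{7}$$

We have $t\le\sigma<1$, because $\sigma^2=(q^2+2\theta)/(1-q)^2$ and $2\theta<1-2q$. Since $f'$ is continuous, the mean value inequality gives (5) with any prescribed $\epsilon>0$ on a small enough ball. So we may fix $\epsilon,r>0$ such that (5) holds on $\mathcal U:=\mathbb B_r[x_*]\subset\mathcal X$ and

$$r\le a,\qquad 2Lr\le b,\qquad \epsilon+\delta+Mr\le L. \tag{8}$$

**Part 1: the subproblem.** We claim that, if $x\in\mathcal U$ and $\epsilon+\|B-A\|\le L$, then some $y$ satisfies

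$$0\in f(x)+B(y-x)+F(y),\qquad \|y-x_*\|\le t\|x-x_*\|. \tag{9}$$

Let $\rho:=\|x-x_*\|$. If $\rho=0$, take $y=x_*$. Otherwise define

$$g(u):=f(u)-f(x)-B(u-x).$$

By (5), $g$ is $L$-Lipschitz on $\mathcal U$. As $g(x)=0$, we have $\|g\|\le2Lr\le b$ on $\mathcal U$. We construct points $u_n\in\mathcal U$ such that

$$g(u_n)\in H(u_{n+1}),\qquad \|u_{n+1}-u_n\|\le q^n\rho\qquad(n\ge0). \tag{10}$$

The choice $u_0:=x$, $u_1:=x_*$ gives (10) for $n=0$. Given $u_0,\dots,u_n$ with $n\ge1$, inequality (3) and the inclusion $g(u_{n-1})\in H(u_n)$ yield

$$d\big(u_n,H^{-1}(g(u_n))\big)\le\lambda\|g(u_n)-g(u_{n-1})\|\le\lambda Lq^{n-1}\rho<q^n\rho .$$

Hence some $u_{n+1}$ satisfies (10). It lies in $\mathcal U$, since

$$\|u_{n+1}-x_*\|\le(q+\dots+q^n)\rho\le t\rho.$$

By (10), $\{u_n\}$ is a Cauchy sequence, and its limit $y$ satisfies $\|y-x_*\|\le t\rho$. The graph of $F$ is closed, so we can pass to the limit in $g(u_n)-f(u_{n+1})\in F(u_{n+1})$. This gives $-f(x)-B(y-x)\in F(y)$ and proves (9).

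**Part 2: the main sequence.** Put

$$\rho_k:=\|x_k-x_*\|,\qquad V_k:=\epsilon+\|B_k-A\|+M\rho_k .$$

Suppose that $x_k\in C\cap\mathcal U$ and $V_k\le L$, which is true for $k=0$ by (8). Part 1 provides a solution $y_k$ of (2) with $\|y_k-x_*\|\le t\rho_k$, and hence $\|y_k-x_k\|\le(1+t)\rho_k$.

Let $x_{k+1}=y_k$ if $y_k\in C$. Otherwise let $x_{k+1}$ be any point of $P_C(y_k,x_k,\min\{\theta_k,\theta\})$. Step 2 permits this choice, and when $\theta=\hat\theta$ it covers every choice that Step 2 permits. By (4) and (7), we have $\rho_{k+1}\le\sigma\rho_k$, so $x_{k+1}\in C\cap\mathcal U$. Finally, (v) and the identity $2c+M\sigma=M$ give

$$V_{k+1}\le\epsilon+\|B_k-A\|+(2c+M\sigma)\rho_k=V_k\le L .$$

This completes the induction and proves (6). $\square$

**Remark 3.3.** The proof in [1] allows arbitrary projections, but it works under the additional inequalities [1, (15)]. These imply

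$$\lambda(\epsilon+\delta)<1\qquad\text{and}\qquad \sqrt{2\hat\theta}<1-2\lambda\delta. \tag{11}$$

Since $2\hat\theta\le\sqrt{2\hat\theta}$, the second inequality gives $\lambda\delta+\hat\theta<1/2$. Thus Theorem 3.2 allows arbitrary projections throughout the range treated by that proof. Under (i)–(v) alone, arbitrary projections can prevent convergence (Section 5.1).

**Remark 3.4.** Let $\mathbb X$ be a Hilbert space and let $f'$ be $K$-Lipschitz near $x_*$. Then Broyden's update satisfies (v), by a standard computation (see [2, 4]). Indeed, let $s=y_k-x_k\ne0$, let $\Pi$ be the orthogonal projector onto $\mathbb Rs$, and let $A=f'(x_*)$. The update can be written as

$$B_{k+1}-A=(B_k-A)(I-\Pi)+\frac{\big(f(y_k)-f(x_k)-As\big)\langle s,\cdot\rangle}{\|s\|^2}.$$

Here $\|I-\Pi\|\le1$. Integrating $f'-A$ from $x_k$ to $y_k$ bounds the norm of the last term by $\frac K2(\|x_k-x_*\|+\|y_k-x_*\|)$. If $s=0$, we keep $B_{k+1}=B_k$.

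The statement of [1, Theorem 3.2] refers to the setting (1), but repeats only that $f$ is Fréchet differentiable. If continuity of $f'$ is dropped and $\epsilon$ is unrestricted, the conclusion is false (Section 5.2). We now show that it remains true under the first inequality in (11). This supplement is not needed for Theorem 3.2.

**Proposition 3.5.** *Both assertions of Theorem 3.2 hold if continuous differentiability of $f$ is replaced by Fréchet differentiability at $x_*$, provided that the constant in (ii) satisfies $\lambda(\epsilon+\delta)<1$.*

*Proof.* Keep $\theta,q,t,\sigma,M$ as above. Choose $\kappa>\lambda$ and $\delta'>\delta$ with $p:=\kappa\delta'<q$ and $\omega:=\kappa(\epsilon+\delta')<1$, and now set $L:=\epsilon+\delta'$. Then (8) holds for small $r$. By Part 2, it suffices to prove (9) for all small $\rho=\|x-x_*\|>0$, uniformly over $\|B-A\|\le\delta'$.

Run the iteration of Part 1, using (3) to select $u_{n+1}\in H^{-1}(g(u_n))$ with

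$$s_n:=\|u_{n+1}-u_n\|\le\kappa\|g(u_n)-g(u_{n-1})\|\qquad(n\ge1).$$

If the right side vanishes, take $u_{n+1}=u_n$. With $s_0=\rho$, we get inductively $s_n\le\omega^n\rho$, $\|u_n-x_*\|\le\rho/(1-\omega)$ and $\|g(u_n)\|\le L\rho/(1-\omega)$. For small $\rho$, the iteration therefore stays where (3) and (5) apply. As before, its limit $y$ solves the subproblem.

Let $\psi(u):=f(u)-f(x_*)-A(u-x_*)$, so that

$$g(u)-g(v)=(A-B)(u-v)+\psi(u)-\psi(v).$$

The function $\psi$ is $\epsilon$-Lipschitz near $x_*$. By differentiability at $x_*$, we also have $2\kappa\|\psi\|\le\eta(\rho)\rho$ on $\mathbb B_{\rho/(1-\omega)}[x_*]$, where $\eta(\rho)\to0$ as $\rho\to0$. Hence $s_n\le ps_{n-1}+\rho\min\{\omega^n,\eta(\rho)\}$. Summation gives

$$\|y-x_*\|\le\sum_{n\ge1}s_n\le\frac{\rho}{1-p}\Big(p+\sum_{n\ge1}\min\{\omega^n,\eta(\rho)\}\Big).$$

The last series tends to $0$ with $\rho$, by dominated convergence. Since $p/(1-p)<t$, we obtain (9). $\square$

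## 4 The inexact quasi-Newton method

We return to continuously differentiable $f$. The second method of [1], called IQN-InexP, follows the model of Dontchev and Rockafellar [8]. It is Algorithm 1 with (2) replaced by

$$\big(f(x_k)+B_k(y_k-x_k)+F(y_k)\big)\cap R_k(x_k,y_k)\ne\emptyset, \tag{12}$$

where each $R_k:\mathbb X\times\mathbb X\rightrightarrows\mathbb Y$ has closed graph. To analyze it, we carry a residual along the iteration of Part 1.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.2. Suppose that there are $\mu,\gamma,\beta>0$ such that, for all $k\ge0$ and all $x,u,u'\in\mathbb B_\beta[x_*]$:*

*(vi) $d(w,R_k(x,u'))\le\mu\|u-u'\|$ for every $w\in R_k(x,u)\cap\mathbb B_\beta[0]$;*

*(vii) $d(0,R_k(x,x_*))\le\gamma\|x-x_*\|$.*

*Suppose also that*

$$\lambda(2\delta+\gamma+\mu)<1. \tag{13}$$

*Then the first assertion of Theorem 3.2 holds for IQN-InexP. The projections may be arbitrary if*

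$$2\hat\theta<\frac{1-t_0}{1+t_0},\qquad\text{where}\quad t_0:=\frac{\lambda(\delta+\gamma)}{1-\lambda(\delta+\mu)}. \tag{14}$$

*Proof.* By (13), $0<t_0<1$. Put $\theta:=\hat\theta$ if (14) holds, and $\theta:=0$ otherwise, so that $t_0^2+2\theta(1+t_0)^2<1$. A slight increase of $\gamma$ preserves these inequalities and makes (vii) strict for $x\ne x_*$.

Choose $L>\delta$, $p>\lambda(L+\gamma)$ and $q>\lambda(L+\mu)$ so close to their lower bounds that $q<1$ and $t:=p/(1-q)$ satisfies $t^2+2\theta(1+t)^2<1$. With this $t$, define $\sigma$ and $M$ as in (7). Take $\epsilon$, $r$ and $\mathcal U$ as in (8), requiring also that

$$r\le\beta,\qquad (2L+\gamma+\mu)r\le\min\{b,\beta\}.$$

Let $x_k=x\in\mathcal U$ and $B_k=B$ with $\epsilon+\|B-A\|\le L$, and define $\rho$ and $g$ as in Part 1. By Part 2, it suffices to find a solution $y$ of (12) with $\|y-x_*\|\le t\rho$. If $\rho=0$, then $y=x_*$ works, since (vii) and closedness give $0\in R_k(x_*,x_*)$.

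Let $\rho>0$. Put $u_1:=x_*$ and $v_0:=0$, and select $w_1\in R_k(x,x_*)$ with $\|w_1\|\le\gamma\rho$. For $n\ge1$, write $v_n:=g(u_n)+w_n$. We construct $u_n\in\mathcal U$ and $w_n\in R_k(x,u_n)$ such that

$$v_{n-1}\in H(u_n),\qquad \lambda\|v_n-v_{n-1}\|<pq^{n-1}\rho,\qquad \|w_n\|\le(\gamma+\mu)r. \tag{15}$$

These relations hold for $n=1$. If they hold up to $n$, then $\|v_n\|\le b$, so (3) gives $u_{n+1}\in H^{-1}(v_n)$ with

$$\|u_{n+1}-u_n\|<pq^{n-1}\rho.$$

Summing these steps, we get $\|u_{n+1}-x_*\|\le t\rho$. Next, (vi) gives $w_{n+1}\in R_k(x,u_{n+1})$ with

$$\|w_{n+1}-w_n\|\le\mu pq^{n-1}\rho.$$

Thus $\|w_{n+1}\|\le(\gamma+\mu t)\rho$ and $\lambda\|v_{n+1}-v_n\|\le\lambda(L+\mu)pq^{n-1}\rho<pq^n\rho$. This proves (15) for $n+1$.

The Cauchy sequences $\{u_n\}$ and $\{w_n\}$ have limits $y$ and $w$, with $\|y-x_*\|\le t\rho$. Closedness of the graphs gives $w\in R_k(x,y)$ and $g(y)+w\in H(y)$. The latter inclusion says that $w\in f(x)+B(y-x)+F(y)$, so $y$ solves (12). $\square$

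**Remark 4.2.** In place of (13), [1, Theorem 4.2] asks that $\gamma<t(1-\lambda\mu)/(2\mu)$ for some positive $t<(1-\sqrt{2\hat\theta})/(1+\sqrt{2\hat\theta})$. That condition does not ensure convergence (Section 5.3).

## 5 Examples

In all three examples, $x_*=0$ and $f+F$ is the identity, so $\lambda=1$. The operators $B_k$ are constant, so (v) holds.

### 5.1 Arbitrary projections may cycle

Let $\mathbb X=\mathbb Y=\mathbb R^2$, $C=\mathbb R^2_+$, $f(x)=x$, $F\equiv\{0\}$, $B_k=\frac23I$ and $\theta_k=\frac49$. Conditions (i)–(v) hold, and (2) forces $y_k=-x_k/2$. Take $x_k=(s,0)$ and $z=(0,s)$ with $s>0$. Then $y_k\notin C$ and, for every $u\in C$,

$$\langle y_k-z,u-z\rangle=s^2-\tfrac s2u_1-su_2\le s^2=\tfrac49\|y_k-x_k\|^2 .$$

So $x_{k+1}=z$ is allowed. By symmetry, the method may alternate between $(s,0)$ and $(0,s)$ forever, however small $s$ is.

### 5.2 Differentiability with an unrestricted $\epsilon$ is not enough

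Let $\mathbb X=\mathbb Y=C=\ell_2$, with first basis vector $e_1$ and right shift $S$. We adapt Kakutani's use of a shift to avoid fixed points [12]. Take smooth functions $\alpha,\chi:\mathbb R\to[0,1]$ that vanish on $[1/2,\infty)$, with $\alpha(0)=1$ and $\chi=1$ wherever $\alpha\ne0$. Set

$$\varphi(x):=\alpha(\|x\|^2)e_1+\chi(\|x\|^2)Sx .$$

This map is smooth, has bounded derivative and satisfies $\|\varphi\|\le2$. It has no fixed point. Indeed, a fixed point with $\alpha(\|x\|^2)\ne0$ would have all coordinates equal to this nonzero number. A fixed point with $\alpha(\|x\|^2)=0$ would be $0$, contradicting $\alpha(0)=1$.

For $n\ge3$, let $p_n:=2^{-n}e_1$ and $D_n:=\mathbb B_{4^{-n}}[p_n]$. For $m\ne n$ we have $\|p_n-p_m\|>3\cdot4^{-m}$, and these balls are disjoint. Define

$$h(x):=4^{-n}\varphi\big(4^n(x-p_n)\big)\ \text{ on }D_n,\qquad h(x):=0\ \text{ outside }\textstyle\bigcup_nD_n.$$

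Away from $0$, the map $h$ is smooth with bounded derivative. Also $\|h(x)\|\le8\|x\|^2$. Hence $h$ is Fréchet differentiable everywhere and Lipschitz, with $h'(0)=0$.

The equation $y-h(y)=p_n$ has no solution. A solution in $D_n$ would give a fixed point of $\varphi$. For $y\in D_m$ with $m\ne n$, the point $y-h(y)$ is within $3\cdot4^{-m}$ of $p_m$. Outside the balls, $y-h(y)=y\ne p_n$.

Now take $f=\frac23h$, $F(x)=\{x-f(x)\}$, $B_k=-\frac13I$ and $\theta_k=0$. Conditions (i)–(v) hold, with some $\epsilon$ in (ii). At $x_0=-2p_n$, however, (2) becomes

$$\tfrac23\big(y_0-h(y_0)-p_n\big)=0 .$$

Thus the first step is impossible from starting points arbitrarily close to $x_*$.

### 5.3 The bound (13) is sharp

Let $\mathbb X=\mathbb Y=C=\mathbb R$, $f(x)=x$, $F\equiv\{0\}$, $\theta_k=0$ and $B_k=1-\delta$. Take $R_k(x,y)=\{\mu y-\gamma x\}$, where $\delta,\gamma,\mu\ge0$ and $\delta+\mu<1$. Then (12) forces

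$$x_{k+1}=-\frac{\delta+\gamma}{1-\delta-\mu}\,x_k .$$

For $x_0\ne0$, this sequence converges exactly when $2\delta+\gamma+\mu<1$, which is (13). The case $\gamma=\mu=0$ shows that (iii) is also sharp.

The values $\delta=0$, $\gamma=1$, $\mu=1/10$ satisfy all the hypotheses of [1, Theorem 4.2] with $t=1/2$, since $t(1-\lambda\mu)/(2\mu)=9/4$. They give the divergent iteration $x_{k+1}=-\frac{10}9x_k$.

## 6 Conclusions

The local convergence theorem for QN-InexP follows directly from the inequality that defines metric regularity. The current iterate and the solution form the first step of an iteration that solves the subproblem, and one nonincreasing quantity controls the updates. The proof also explains the constant $1/(2\lambda)$: the sum $q+q^2+\cdots$ is below $1$ exactly when $q<1/2$. With a residual added, the same argument covers inexact subproblems under (vi), (vii) and the sharp bound (13).
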